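\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip 2mm\noindent{\bf #1}\quad}

\begin{document}

\title{Removing the bottleneck of a planar dumbbell by deleting points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many points must be deleted from a planar open set to give it Yang's property $(C_M)$, which forbids bottlenecks. For a $C^2$ Jordan domain of area $A$, joined through a door of width $w\to0$ to a disc that is left intact, this number is asymptotic to $c(M)A/w^2$ for every $M>1$. The constant is explicit and changes form at $M=2/\sqrt3$. For $M=1$ the number is at least $(4-o(1))A^2/w^4$, and this is attained when the Jordan domain is a disc.
\end{abstract}

\section{Introduction}

Conditions that exclude bottlenecks occur in several parts of shape optimization. Yang \cite{Y} says that an open set $\Omega$ has property $(C_M)$ if any $x,y\in\Omega$ lie in a connected compact set $K\subset\Omega$ with
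$$\dist(K,\partial\Omega)\ge \frac1M\min\{\dist(x,\partial\Omega),\dist(y,\partial\Omega)\}.$$
For $M>1$ he considers the class $\mathscr C_{M,R}$ of such sets that lie in a fixed bounded domain and contain a ball of radius $R$, and proves that it is compact for the Hausdorff distance. We also allow $M=1$. Property $(C_1)$ says that all inner parallel sets are connected. With paths in place of continua, this is the ``no necks'' condition, at every radius, used for the Cheeger and isoperimetric problems in \cite{LNS,LS}.

A bottleneck can be removed without widening it: one deletes points behind it until no large disc is trapped there. Deleting finitely many points from a planar set changes neither $H^1_0$ nor the solutions of the Dirichlet problem studied in \cite{Y}. Our question is how many points are needed.

Let $D=B(o,R)$ be an open disc whose centre is below the horizontal axis and which cuts the axis in the \emph{door} $I=(-w/2,w/2)\times\{0\}$. A \emph{dumbbell} is a bounded open set $\Omega\supset D$ with $\Omega\setminus D\subset\{x_2>0\}$. Its \emph{room} is $G=\Omega\cap\{x_2>0\}$. Put
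$$N_M(\Omega)=\inf\{\#P;\ P\subset\Omega\setminus D\mbox{ is finite and }\Omega\setminus P\mbox{ has property }(C_M)\}.$$
Thus $D$ serves as the ball required in $\mathscr C_{M,R}$. We write $G^{(t)}=\{x\in G;\ \dist(x,\partial G)>t\}$, denote area by $|\cdot|$, and define the continuous function
$$c(M)=\begin{cases}\dfrac{M^2}{2\sqrt{M^2-1}},&1<M\le 2/\sqrt3,\\[4mm] \dfrac{8}{3\sqrt3\,M^2},&M\ge2/\sqrt3.\end{cases}$$
The lower bounds need no regularity.

\head{Theorem 2.1} Every dumbbell satisfies
$$N_1(\Omega)\ge 4|G^{(w)}|^2/w^4 .$$
If $1<M<M_2$ and $Mw<2R$, then $N_M(\Omega)\ge c(M_2)|G^{(M_2w)}|/w^2-C$, where $C$ depends only on $M$ and $M_2$.

\vskip 2mm
Now let $G_0$ be a $C^2$ Jordan domain in the upper half-plane whose boundary touches the axis at a single point, with positive curvature there. Every $C^2$ Jordan domain can be placed in this way. Translate $G_0$ so that the axis cuts it in $I$, and let $\Omega_w$ be the dumbbell whose room is the part above the axis. The radius $R$ is fixed.

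\head{Theorem 3.1} For every $M>1$, $\ \displaystyle\lim_{w\to0}w^2N_M(\Omega_w)=c(M)|G_0|$.

\head{Theorem 4.1} If $G_0$ is a disc, then $\ \displaystyle\lim_{w\to0}w^4N_1(\Omega_w)=4|G_0|^2$.

\vskip 2mm
For two overlapping unit discs the answers are therefore $\pi c(M)/w^2$ and $4\pi^2/w^4$. In particular the constant $4$ in Theorem 2.1 is best possible. For $M=1$ we prove no upper bound for other rooms.

We have not found this question in the literature. The closest result is Kershner's theorem on the thinnest covering by discs \cite{K}. The discs of radius $Mw/2$ about the deleted points must cover most of the room, so that theorem gives the second expression for $c(M)$ as a lower bound. Theorem 3.1 shows that the covering bound is sharp exactly when $M\ge2/\sqrt3$. Two tools that we borrow are the correspondence between maxima of a distance function and acute Delaunay triangles (see \cite{GJ}), and the use of a widest spanning tree to move a disc among obstacles (see \cite{Ro}).

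\section{Lower bounds for $N_M$}

We first fix some notation. Let $F$ be closed and $d=\dist(\cdot,F)$. Unless we say otherwise, $F$ is the complement of $\Omega\setminus P$. The \emph{contacts} of $x$ are its nearest points in $F$, and $\mathcal H(x)$ is their convex hull. A local maximum point $x$ of $d$ lies in $\mathcal H(x)$, since otherwise one could move away from all its contacts. Two points are \emph{joined with clearance $t$} if they lie in a connected compact subset of $\{d\ge t\}$.

\head{Lemma 2.1} For $0\le t\le1$,
\begin{equation}\label{seg}
d((1-t)x+tz)^2\ge(1-t)d(x)^2+t\,d(z)^2-t(1-t)|x-z|^2 .
\end{equation}
If $x\in\mathcal H(z)$, the right side is at least $d(x)^2+t^2|x-z|^2$.

\head{Proof} The function $d^2-|\cdot|^2$ is an infimum of affine functions, which gives (\ref{seg}). If $x=\sum\mu_ip_i$ is a convex combination of contacts of $z$, then $d(z)^2-|x-z|^2=\sum\mu_i|x-p_i|^2\ge d(x)^2$. \hfill$\Box$

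\head{Remark 2.1} In a dumbbell, every point with $x_2\le0$ lies in $\mathcal H(o)$, so $o$ is the only local maximum point among them. Points with $x_2\ge0$ have no contacts below the axis, because the lower half-disc on $I$ lies in $D$.

\head{Lemma 2.2} If every local maximum point $x\in\Omega\setminus P$ of $d$ is joined to $o$ with clearance $d(x)/M$, then $\Omega\setminus P$ has property $(C_M)$.

\head{Proof} Let $0<t<d(y)$. The component of $\{d>t\}$ containing $y$ contains a local maximum point, so $y$ is joined to $o$ with clearance $t/M$. A decreasing intersection of continua is a continuum, so this also holds for $t=d(y)$. Now join any two points through $o$. \hfill$\Box$

\vskip 2mm
For the rest of this section suppose that $\Omega\setminus P$ has property $(C_M)$ and $Mw<2R$; the latter is automatic for $M=1$. A continuum from $x\in G\cup I$ to $o$ meets $I$, so $\min\{d(x),R\}\le Mw/2<R$. Hence $x$ is joined to $o$ with clearance $d(x)/M$.

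Let $Q\supset G$ be a closed rectangle with base on the axis. For $\eta>0$, choose a finite $\eta$-dense set $X\subset F\cap Q$ that contains $P$, the ends of $I$ and the corners of $Q$, and divides $\partial Q\setminus I$ into pieces of length at most $\eta$. Then $\dist(\cdot,X)\le d+\eta$ on $Q$. Take a Delaunay triangulation of $X$. Its open circumdiscs miss $X$, and the two angles opposite an interior edge have sum at most $\pi$. The door is an edge.

Let $\lambda(T)\le w$ be the largest number such that one can pass from the triangle $T$ through adjacent triangles and out across $I$, crossing only edges of length at least $\lambda(T)$. A maximum spanning tree of the dual graph, weighted by edge length, contains an optimal route for every $T$. We root it at the triangle on $I$, and call the first edge crossed from $T$ its \emph{outlet}. The outlet has length at least $\lambda(T)$, and $\lambda$ does not increase from parent to child.

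\head{Lemma 2.3} If the longest side $e$ of $T$ has length greater than $\eta$, then

(a) $T$ is obtuse and $\lambda(T)$ is the length of $e$, or

(b) the circumdiameter of $T$ is at most $M\lambda(T)+2\eta$.

\noindent Consequently every triangle lies in a closed disc of diameter $M\lambda(T)+2\eta$.

\head{Proof} If $T$ is not obtuse, it contains its circumcentre $x$, and its circumradius is at most $d(x)+\eta$. If $d(x)>0$, a continuum joining $x$ to $o$ with clearance $d(x)/M$ avoids the vertices and meets only edges of length at least $2d(x)/M$. Thus $\lambda(T)\ge2d(x)/M$, and (b) holds.

If $T$ is obtuse, cross $e$. By the angle condition, the next triangle has at least the same circumdiameter, and if it is obtuse its longest side is longer than $e$. Continuing across longest sides, we either leave through $I$, which gives (a), or reach a triangle $T'$ that is not obtuse. In that case $\lambda(T)$ is at least the smaller of $\lambda(T')$ and the length of $e$, which gives (a) or (b). \hfill$\Box$

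\head{Lemma 2.4} Let $1<M_2\le2/\sqrt3$ and $s=\sqrt{M_2^2-1}$. A triangle with two sides at least $u$ and circumdiameter at most $M_2u$ has third side at most $2su/M_2$ and area at most $su^2/M_2^2$.

\head{Proof} The angles opposite the two sides are at least $\arcsin(1/M_2)$. So the third angle satisfies $\alpha\le\pi-2\arcsin(1/M_2)\le\pi/3$. The third side is at most $M_2u\sin\alpha$, and the area is at most $\frac12M_2^2u^2\sin\alpha\cos^2(\alpha/2)$. Both expressions increase on $[0,\pi/3]$. \hfill$\Box$

\head{Theorem 2.1} Every dumbbell satisfies $N_1(\Omega)\ge4|G^{(w)}|^2/w^4$. If $1<M<M_2$ and $Mw<2R$, then $N_M(\Omega)\ge c(M_2)|G^{(M_2w)}|/w^2-C(M,M_2)$.

\head{Proof} Let $\mathcal T_0$ be the set of triangles with all three vertices in $P$. By Euler's formula $\#\mathcal T_0\le2\#P$. By Lemma 2.3 these triangles cover $G^{(Mw+2\eta)}$.

$1^\circ$. The case $M=1$.

Let $\mathcal T$ be the subtree on which $\lambda\ge\sqrt\eta$. All other triangles have diameter at most $\sqrt\eta+2\eta$, so $\mathcal T_0\subset\mathcal T$ for small $\eta$. Let $T\in\mathcal T$ have side lengths $e_0,e_1,e_2$, where $e_0$ belongs to the outlet, and let $\gamma$ be the angle opposite the outlet. In case (a), $\gamma$ is obtuse. In case (b), $\sin\gamma\ge(1+2\sqrt\eta)^{-1}$. So, uniformly as $\eta\to0$,
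$$e_1^2+e_2^2=e_0^2+4|T|\cot\gamma\le e_0^2+o(1)|T|.$$
Squaring and using $e_1e_2\ge2|T|$, we get
$$8|T|^2\le e_0^4-e_1^4-e_2^4+o(1)|T|.$$
Sum over $\mathcal T$. Every outlet except $I$ cancels against a side of the parent, and $\sum|T|\le|Q|$. Hence $8\sum_{\mathcal T}|T|^2\le w^4+o(1)$. By the Cauchy--Schwarz inequality on $\mathcal T_0$,
$$|G^{(w+2\eta)}|^2\le 2\#P\cdot\frac{w^4+o(1)}8 .$$
Letting $\eta\to0$ proves the first assertion.

$2^\circ$. The case $M>1$.

Call $T$ \emph{large} if $|T|>w^2/(2c(M_2))$. For small $\eta$ every triangle has diameter at most $M_2w$, so it suffices to bound the number of large triangles in terms of $M,M_2$. A triangle in a disc of diameter $\Delta$ has area at most $3\sqrt3\Delta^2/16$. So if $M_2\ge2/\sqrt3$ there are none.

Let $M_2<2/\sqrt3$, $s=\sqrt{M_2^2-1}$ and $b=2s/M_2$. Fix $\kappa\in(M/M_2,1)$ and take $2\eta<(\kappa M_2-M)bw$. If $\lambda(T)\le bw$, then $|T|\le3\sqrt3s^2w^2/4\le sw^2/M_2^2$, so $T$ is not large. Thus $\lambda>bw$ on the subtree $\mathcal S$ formed by the large triangles and their ancestors.

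Suppose that $T\in\mathcal S$ has a child $T'$ with $\lambda(T')\ge\kappa\lambda(T)$. Then two sides of $T$ are at least $u=\kappa\lambda(T)$. In case (b), Lemma 2.4 shows that $T$ is not large and its third side is at most $bw$. In case (a) the third side is at most $\sqrt{1-\kappa^2}\,w\le sw/M_2$, with the same conclusions.

Call $T\in\mathcal S$ \emph{special} if it is large or has two children in $\mathcal S$. We have shown that $\lambda$ drops by a factor $\kappa$ from a special triangle to each of its children in $\mathcal S$. A path from the root therefore contains at most $k=1+\log b/\log\kappa$ special triangles. Since $\mathcal S$ is binary and branches only at special triangles, there are at most $2^k$ of them. \hfill$\Box$

\section{Asymptotics for $M>1$}

In this section we lead a single channel through a lattice of the extremal triangles of Lemma 2.4.

\head{Theorem 3.1} For every $M>1$, $\ \lim_{w\to0}w^2N_M(\Omega_w)=c(M)|G_0|$.

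\head{Proof} The lower bound follows from Theorem 2.1. For the upper bound fix $M_1\in(1,M)$ and put
$$M_0=\min\{M_1,2/\sqrt3\},\qquad \ell=2r=wM_1/M_0\ge w,\qquad h=\ell/M_0 .$$
Tile the plane by isosceles triangles with legs $\ell$ and height $h$, with bases on the lines $x_2\in h\mathbb Z$. Their apex angle is at most $\pi/3$ and their circumdiameter is $M_1w$. Their vertices form a lattice of density $c(M_1)/w^2$.

$1^\circ$. Flattening the wall near the door.

Near the origin $\partial G$ is the graph of a function $g$ vanishing on $I$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-10,10]$. The map
$$x\mapsto(x_1,\ x_2-\chi(x_1/\ell)\chi(x_2/\ell)g(x_1))$$
on $G$, extended by the identity to $\Omega_w$, fixes $D$. It changes lengths of paths, and hence distances to the boundary, by a factor $1+O(w)$. This also holds after points are deleted. Since any $M>M_1$ is allowed below, we may assume that $\partial G$ contains $[-10\ell,10\ell]\times\{0\}$ and is $C^2$ with uniformly bounded curvature. We call the rest of $\partial G$ the \emph{curved wall}.

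$2^\circ$. The channel.

Fix finitely many disjoint closed rectangles $Q_i\subset G_0$ with sides parallel to the axes. Fix disjoint smooth simple arcs in $G_0$ outside them, vertical near their ends, leading from the origin to the lower left corner of $Q_1$, from the upper right corner of $Q_1$ to the lower left corner of $Q_2$, and so on. For small $w$ we move a \emph{rod}, an open segment of length $\ell$, keeping it normal to the $C^1$ path $\Gamma$ of its midpoint.

The path starts at $z_0=(0,\frac12\sqrt{\ell^2-w^2})$ and rises to $(0,3r)$. Along circles of radius $2r$ it makes a half turn to $(-4r,3r)$ and a quarter turn to $(-6r,r)$. It follows $\partial G$ at distance $r$ around the room to $(8r,r)$, and makes a quarter turn up to $(6r,3r)$. Then it follows the fixed arcs, adjusted by $O(w)$, through the rectangles, and stops after the last one.

In a rectangle, the rod runs along a horizontal lane of lattice triangles by turning about each apex from one leg to the other. At the end of the lane it keeps turning about its upper end until it is a leg of the lane above, and then returns along that lane. The sector swept in this U-turn stays between the lines bounding the two lanes. We take the pivots of the U-turns on two vertical lines, and enter and leave by half a U-turn. The triangles visited fill $Q_i$ up to distance $O(w)$ from its boundary.

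Let $U=D\cup\bigcup_{z\in\Gamma}B(z,r)\subset\Omega_w$ and $d_U=\dist(\cdot,\mathbb R^2\setminus U)$. By projecting onto $\Gamma$ we see that $U$ consists of $D$, the positions of the rod, and two half-discs at the ends. We claim that, for the function $d_U$,
\begin{equation}\label{model}
\mbox{every }x\in U\mbox{ is joined to }o\mbox{ with clearance }d_U(x)/M_1 .
\end{equation}
Call a visited triangle \emph{interior} if its neighbour across the base is also visited. The sector swept over it lies in these two triangles. Its open circumdisc lies in $U$: the caps beyond the legs lie in discs $B(z,r)$, and the cap beyond the base lies in the neighbour because the apex angle is at most $\pi/3$. Its vertices are not in $U$. During the rest of the motion both ends of the rod are outside $U$.

Hence each $x\in U$ lies in $\mathcal H(z)$, where $z$ is $o$, a point of $\Gamma$, or the circumcentre of an interior triangle. In the last two cases $d_U(z)\le M_1w/2$. By Lemma 2.1, $d_U\ge d_U(x)$ on $[x,z]$, and $d_U\ge w/2$ on $\Gamma\cup[z_0,o]$ and on the segments from a circumcentre to the midpoints of the legs. This proves (\ref{model}).

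$3^\circ$. Replacing $G\setminus U$ by a finite set.

Fix $\eps\in(0,1/10)$ with $(1+\eps)/\sqrt{1-9\eps^2}<M$. Let $\beta=h/n$ with $n$ a large integer, and call the lines $x_2=j\beta$, $j=0,1,\dots$, \emph{rows}. Let $W$ be the part of $G\setminus U$ on rows. Add to $W$ all horizontal segments of length at most $2\beta/\eps$ with both ends in $W$. Subdivide each component of the resulting set into as few pieces of length at most $\eps\beta$ as possible. Let $P$ consist of the division points, the endpoints and the one-point components.

The set $P$ is at distance at least $\ell-\beta/\eps$ from the curved wall. For small $w$ it misses $D$, which rises only $O(w^2)$ above the axis. For $z\in\Gamma$ we have $d(z)^2\ge r^2-\beta^2/\eps^2$. Moreover
\begin{equation}\label{close}
|d-d_U|\le\zeta:=C\sqrt{\beta w}+\beta/\eps,\qquad C=C(M_1).
\end{equation}
To see this, move vertically from a point of $G\setminus U$. Within distance $\beta$ we meet a row or $\partial U$. A point of $\partial U\cap G$ is a lattice point, or lies on a circular arc of $\partial U$ with radius and length comparable to $w$, or is the vertex of a cone outside $U$ with fixed angle and size comparable to $w$. In each case there is a point of $W\cup\partial\Omega_w$ within $O(\sqrt{\beta w})$. Conversely, every point of $P$ is within $\beta/\eps$ of $W$.

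Fix $n$, depending only on $M,M_1,\eps$, so that $2\beta\le\eps^4r$, $2\beta/\eps$ is less than the base of the triangles, $\zeta\le w/4$, and $(\rho-\zeta)/M_1-\zeta\ge\rho/M$ for all $\rho\ge\eps w$.

Suppose that $z\in\Gamma$ and
\begin{equation}\label{near}
\beta/2\le\rho\le\min\{d(x),\eps w\},\qquad |x-z|\le r+\eps\rho .
\end{equation}
Then (\ref{seg}) gives, along $[x,z]$,
$$d^2\ge\rho^2+t^2r^2-t(\rho^2+\beta^2/\eps^2+3\eps r\rho)\ge\rho^2+t^2r^2-6t\eps r\rho\ge(1-9\eps^2)\rho^2 .$$
Continuing along $\Gamma$, we see that (\ref{near}) joins $x$ to $o$ with clearance $(1+\eps)\rho/M$.

$4^\circ$. $\Omega_w\setminus P$ has property $(C_M)$.

We apply Lemma 2.2. Let $x\in G$ be a local maximum point and $\rho=d(x)$. If $\rho\ge\eps w$, use (\ref{model}) and (\ref{close}). Otherwise no contact lies on the curved wall, near which $d=\dist(\cdot,\partial G)$ has no local maximum. So the contacts lie on rows. They do not all lie on one row, and therefore $\rho\ge\beta/2$. Note that a point $y$ of a row with $d(y)\ge\beta$ lies in $U$, and so in some $B(z,r)$ with $z\in\Gamma$.

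(1) If $\rho>\beta/\eps$, the nearest point of a row is such a point $y$, and (\ref{near}) holds.

(2) Let $\rho\le\beta/\eps$, and take two consecutive rows enclosing $x$. Suppose that some contact $p$ lies on neither. Then one of them contains a point $y=(1-t)x+tp$ with $d(y)=|y-p|\ge\beta$, so $1-t\ge\eps$. Choose $z\in\Gamma$ with $|y-z|<r$. From
$$|y-z|^2=(1-t)|x-z|^2+t|p-z|^2-t(1-t)\rho^2$$
we get $|x-z|^2\le r^2+2\beta^2/\eps^3\le(r+\eps\rho)^2$, and (\ref{near}) holds again.

(3) Let $\rho\le\beta/\eps$, with all contacts on those two rows. Call a row \emph{short} if it cuts $\overline{B(x,\rho)}$ in a chord of length at most $\eps\beta$. A row with two contacts is short, because we filled the gaps of length at most $2\beta/\eps$. If neither row were short, $d$ would be the distance to two points near $x$, and would have no local maximum. If one row is short and the other has a single contact, then $x\in\mathcal H(x)$ puts the antipode of that contact on the short arc. So both rows are short, and $\rho\le(1+\eps)\beta/2$.

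Move $x$ vertically to the line halfway between the rows, and then horizontally until it is in $\overline U$. This path has clearance $\beta/2$. At its end (\ref{near}) holds with $\beta/2$ in place of $\rho$, so $x$ is joined to $o$ with clearance $\rho/M$.

$5^\circ$. Counting.

In the rectangles, except within $O(w)$ of their boundaries, $P$ consists of lattice points. Elsewhere each square of side $\beta$ contains $O(1/\eps)$ points of $P$. Hence
$$\limsup_{w\to0}w^2N_M(\Omega_w)\le c(M_1)|G_0|+C(M,M_1)\,\Big|G_0\setminus\bigcup_iQ_i\Big| .$$
Let the rectangles exhaust the area of $G_0$, and then let $M_1\to M$. \hfill$\Box$

\section{Asymptotics for $M=1$}

Equality in step $1^\circ$ of the proof of Theorem 2.1 calls for right triangles of equal area, with each hypotenuse a leg of the next triangle. We shall nearly achieve this between the turns of a spiral. By the next lemma, we need not check that the triangulation is Delaunay.

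\head{Lemma 4.1} Let $G_0$ be a disc. Consider a polygon inscribed in the circular wall of $G$, with $\overline I$ as one side and with its other sides cutting off minor arcs. Suppose that it is triangulated by obtuse triangles, and that the longest side of each is either $\overline I$ or a shorter side of the adjacent triangle. If the set $P$ of interior vertices misses $D$, then $\Omega_w\setminus P$ has property $(C_1)$.

\head{Proof} Adding a vertex on one of the arcs adds an obtuse triangle and preserves the hypotheses. So, given $\eta>0$, we may assume that the vertices, together with finitely many points of $\partial D$ below the axis, form a set $X$ dividing $\partial\Omega_w$ into arcs of length at most $\eta$. Put $d_X=\dist(\cdot,X)$. Then $d\le d_X\le d+\eta$ in $\Omega_w$.

Let $T=ABC$ be obtuse at $C$, and let $V$ be the open angle $ACB$. Let $H(T)$ be the part of the closed disc with diameter $AB$ that lies strictly beyond $AB$. If a closed disc has its centre in $T$ and has neither $A$ nor $B$ in its interior, then
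\begin{equation}\label{cap}
\mbox{its intersection with }V\mbox{ lies in }\operatorname{int}T\cup(A,B)\cup H(T).
\end{equation}
Indeed, if this intersection reaches beyond $AB$, that line cuts off at most half of the disc, along a chord contained in $[A,B]$.

We claim that $H(T)\cap X=\emptyset$ for all $T$. For the triangle on $I$ we have $H(T)\subset D$. If the longest side of $T'$ is the side $CA$ of $T$, then $H(T')\subset V$, and (\ref{cap}) applies to the disc with diameter $CA$. The claim follows by downward induction on the longest side.

Now let $x\in T\setminus X$. Choose coordinates with origin $C$ such that the open first quadrant lies in $V$ and $x=(u,v)$ with $u,v\ge0$. The circle about $x$ through $C$ has a diameter from $(2u,0)$ to $(0,2v)$. So a point $p$ with $|p-x|\le|x|$ and $(p-x)\cdot(v,u)>0$ lies in $V$. By (\ref{cap}) and the claim, no point of $X$ nearest to $x$ lies in $V$. Thus $d_X$ strictly increases in the direction $(v,u)$.

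Together with Lemma 2.1 in $D$, this shows that $o$ is the only local maximum point of $d_X$ in $\Omega_w$ with value above $\eta$. Let $\eta<t<d(y)$. The component of $\{d_X>t\}$ containing $y$ misses $\partial\Omega_w$, so it contains $o$, and $d>t-\eta$ on it. Let $\eta\to0$ and $t\to d(y)$, and conclude as in Lemma 2.2. \hfill$\Box$

\head{Theorem 4.1} If $G_0$ is a disc, then $\ \lim_{w\to0}w^4N_1(\Omega_w)=4|G_0|^2$.

\head{Proof} The lower bound is in Theorem 2.1. For the upper bound let $G_0$ have radius $1$, and fix a small $\eps>0$. We work in $\mathbb C$ and rescale at the end.

$1^\circ$. The spiral.

Put
$$\sigma(\psi)=(\psi^2-2+2i\psi)e^{i\psi}\quad(\psi\ge0).$$
Then $\sigma'=i\psi^2e^{i\psi}$ and $|\sigma|^2=\psi^4+4$. The \emph{rung} $(a,b)$ is the segment from $\sigma(a)$ to $\sigma(b)$. For $a=m-L$ and $b=m+L$, integration gives $\sigma(b)-\sigma(a)=ie^{im}(g_1+ig_2)$, where
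$$g_1=2(m^2+L^2-2)\sin L+4L\cos L,\qquad g_2=4m(\sin L-L\cos L).$$
We only use $3\pi/4<L<\pi$, so $g_2>0$. Write $\arg(g_1+ig_2)=\pi/2+\xi$ with $|\xi|<\pi/2$.

With $u=-\cot L$, the equation $\xi=0$ reads $m^2=2-L^2+2Lu$. Let $L_0\in(3\pi/4,\pi)$ be the largest root of $Lu=L^2-1$; there $m=L$. On $[L_0,\pi)$ we have $u>1$ and $Lu>2$, and so
$$m\,\frac{dm}{dL}=u+Lu^2>Lu>\sqrt{2Lu}>m .$$
Also $dm/dL\to\infty$ as $L\to\pi$. These solutions therefore form a graph $b=f(a)$ over $[0,\infty)$, with $f'>1$. As $a\to\infty$, we have $f'\to1$ and $\pi-L\sim2\pi/a^2$. Put $a_0=0$, $a_{k+1}=f(a_k)$ and $J_k=[a_k,a_{k+1}]$. Then $a_k\sim2\pi k$.

$2^\circ$. Good rungs.

There are numbers $\tau_k>0$, equal to $(1-\eps)8\pi^2/a_k^3$ for large $k$, such that $a\in J_k$ and $|b-f(a)|\le\tau_k$ imply
\begin{equation}\label{good}
L>3\pi/4,\qquad|\xi|+2\tau_k<\pi-L .
\end{equation}
For any finite number of $k$ this follows by compactness. For large $k$ we have $\partial g_1/\partial b=2m\sin L+(m^2+L^2)\cos L\sim-a^2$ and $g_2\sim4\pi a$. Hence $|\xi|\le(1-\eps+o(1))2\pi/a^2$, which gives (\ref{good}). We call such rungs \emph{good}.

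Suppose that one good rung is obtained from another, with the same $k$, by increasing $a$ to $a'$ or $b$ to $b'$. The increase is at most $2\tau_k$, and so is the angle between the chord and the tangent. The path $\sigma(a'),\sigma(a),\sigma(b)$, or $\sigma(a),\sigma(b),\sigma(b')$, therefore turns left by $L-\pi/2\pm\xi$, up to an error $2\tau_k$. By (\ref{good}) this angle lies in $(0,\pi/2)$. So the three points form a positively oriented obtuse triangle whose longest side is the new rung.

$3^\circ$. The vertices on the spiral.

We need finite sets $S_k\subset J_k$, containing the endpoints, such that
\begin{equation}\label{star}
\begin{array}{c}\mbox{for consecutive }a<a'\mbox{ in }S_k\mbox{ there is }b^*\in S_{k+1}\\ \mbox{for which }(a,b^*)\mbox{ and }(a',b^*)\mbox{ are good.}\end{array}
\end{equation}
Since $f$ is increasing, (\ref{star}) persists when points are added to any of the sets. It lets us pass from $(a_k,a_{k+1})$ to $(a_{k+1},a_{k+2})$ through good rungs, moving one end at a time to the next vertex. Namely, from $(a,b)$ we advance $b$ to $b^*$ if $b<b^*$, and then advance $a$ to $a'$. When $a=a_{k+1}$, we advance $b$ to $a_{k+2}$.

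Fix an integer $n\ge1/\eps$. For each multiple $k$ of $n$, start from a uniform subdivision of $J_k$. Pass $n$ times from a subdivision of $J_i$ to one of $J_{i+1}$, by taking the endpoints of $J_{i+1}$ and the points $(f(a)+f(a'))/2$ for consecutive $a,a'$. Choose the first subdivision as coarse as possible subject to $f(a')-f(a)\le2\tau_i$ in all $n$ steps. Let $S_i$ be the union of the one or two subdivisions of $J_i$ so obtained. Then (\ref{star}) holds.

Each step adds one point and multiplies the mesh by at most $\max_{J_i}f'\to1$. So each subdivision of $J_i$ has $(1+o(1))\pi/\tau_i\sim\pi^2i^3/(1-\eps)$ points. The number of vertices with parameter at most $\Psi$ is therefore at most
\begin{equation}\label{count}
\Big(\frac{1+\eps}{1-\eps}+o(1)\Big)\frac{\Psi^4}{64\pi^2}.
\end{equation}

To reach the first good rung $(0,a_1)$ we use the rungs $(0,b)$, starting from the least positive $b_1\in S_0$. For $b>0$ the real and imaginary parts of
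$$(\sigma(b)-\sigma(0))e^{-ib}=b^2-2+2\cos b+2i(b-\sin b)$$
are positive. So after finitely many points are added to $S_0\cap[b_1,a_1]$, these triangles are also positively oriented and obtuse, with the new rung as longest side.

$4^\circ$. The gap between the spiral and the wall.

End the spiral at $O=\sigma(\Psi)$, with $\Psi$ large, and take the circle $|z|=\mathcal R:=|O|+1\sim\Psi^2$ as the wall. We split the gap into $K$ thin channels, where $K=K(\eps)\ge2$ is fixed below. Let $r(\phi)$ be the polar equation of the last two turns of the spiral. For $0\le j\le K$, let $\gamma_j$ be the curve with polar radius
$$\mathcal R-\frac jK(\mathcal R-r(\phi)),$$
traversed clockwise. Thus $\gamma_0$ is on the wall and $\gamma_K$ is on the spiral. Put $\theta=2/(K\Psi)$. The direction of $\gamma_j$ leans inward from the circular direction by $(j+o(1))\theta$, and its curvature is $O(\Psi^{-2})$. The radial distance between consecutive curves lies between $1/K$ and $O(\Psi)$.

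Near $O$ use coordinates with origin $O$ and unit $4\pi\Psi$, with the first axis pointing counterclockwise and the second inward. As $\Psi\to\infty$, the part of $\gamma_j$ that returns after a full turn converges to the line at height $j/K$, traversed leftward. Let $q_j^*$ be the rightmost point of this line on the circle with centre $(\eps,-\eps)$ and radius $1+\eps$. Thus $q_K^*=(\eps,1)$ and $q_0^*=(\nu,0)$, where $\nu=\eps+\sqrt{1+2\eps}$. For $\Delta=q^*_{j-1}-q^*_j$ we have
\begin{equation}\label{fan}
\Delta\cdot q_j^*=\Delta\cdot(\eps,-\eps)-|\Delta|^2/2\ge\eps|\Delta|-|\Delta|^2/2>0,
\end{equation}
once $K$ is large enough. End $\gamma_j$ at a point $q_j$ converging to $q_j^*$.

The \emph{tilt} of a rung from $\gamma_{j-1}$ to $\gamma_j$ is its angle with the inward radius at its outer end, counted positive toward the counterclockwise side. If the tilt is $(j-\frac12+o(1))\theta$, the polar angles of the two ends differ by $o(\theta)$. The rung then makes the angle $\pi/2+(\frac12+o(1))\theta$ with the forward direction of each curve. Put $Z_K=O$, and successively choose $Z_{j-1}\in\gamma_{j-1}$ so that $Z_{j-1}Z_j$ has tilt $(j-\frac12)\theta$.

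Subdivide $\gamma_j$ from $Z_j$ to $q_j$ into arcs of length at most $\Psi^{-3/2}$. For $j=K$ we do this by enlarging the sets $S_k$, so that both sides of the spiral use the same vertices. This costs $O(\Psi^{7/2})$ points.

In the $j$th thin channel, start from the rung $Z_{j-1}Z_j$. Advance the outer end if the tilt is below $(j-\frac12)\theta$, and the inner end otherwise. The first move increases the tilt and the second decreases it, each by $O(\Psi^{-3/2})=o(\theta)$. So every triangle is obtuse, with the new rung as longest side. When the outer end reaches $q_{j-1}$, keep it there and advance the inner end to $q_j$. In this last sweep the rung turns at a rate of order $\Psi^{-1}$ per unit length, while the curve turns at a rate $O(\Psi^{-2})$. The angle at the moving end therefore increases, and it stays away from $\pi$. So these triangles have the same property.

In the same way, stop the process of step $3^\circ$ when the outer end reaches $O$, and advance the inner end to $q_K$.

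$5^\circ$. The door.

The last rungs are $Oq_K$ and the segments $q_jq_{j-1}$. Add the triangles $Oq_jq_{j-1}$, $1\le j\le K$, which are obtuse at $q_j$ by (\ref{fan}). The chain $Z_0,\dots,Z_K$ is strictly convex with total turning $o(1)$, and bulges to the clockwise side. Add the triangles $Z_0Z_jZ_{j+1}$, $1\le j<K$, which are obtuse at $Z_j$.

Finally add $Z_0Oq_0$. In the frame of the counterclockwise tangent and inward normal at $Z_0$, both $O-Z_0$ and $q_0-Z_0$ have positive first component. In the original units their second components tend to $1$ and $8\pi^2\nu^2$, and $|O-Z_0|\to1$. Hence $(O-Z_0)\cdot(q_0-Z_0)>|O-Z_0|^2$, and this triangle is obtuse at $O$. Its longest side $Z_0q_0$ is the door.

By construction, every edge other than the door and the chords of $\gamma_0$ belongs to two triangles, which lie on opposite sides of it. The positively oriented boundaries of the triangles thus add up to the boundary of the inscribed polygon. Comparing winding numbers shows that they triangulate it. Every longest side except the door is a shorter side of the adjacent triangle.

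Given a small $w$, take $\Psi=4\pi\nu/w$ and choose $q_0$ with $|q_0-Z_0|=w\mathcal R$. This is consistent with $q_0\to q_0^*$. Scaling by $1/\mathcal R$ and applying a rigid motion gives the room of $\Omega_w$. The part of $D$ above the door lies in a triangle on $I$ with base angles $O(w)$. Hence it lies in the convex quadrilateral $Z_0q_0q_1O$, which is the union of two of our triangles. So $P\cap D=\emptyset$, and Lemma 4.1 applies. By (\ref{count}),
$$\limsup_{w\to0}w^4N_1(\Omega_w)\le\frac{1+\eps}{1-\eps}\cdot\frac{(4\pi\nu)^4}{64\pi^2}.$$
As $\eps\to0$ the right side tends to $4\pi^2=4|G_0|^2$. \hfill$\Box$

\end{document}
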